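# How Close Can Popularity Forecasts Bring a Cache to the Hindsight Optimum?

Claude

*Autonomous unpublished manuscript*

***Abstract*—Trend-aware caches forecast how often the requested content will be requested again. This paper determines how close such forecasts can bring any policy to Belady's hindsight optimum. We consider unit-size content, worst-case request order and an unbounded catalog, and we count time in requests. With capacity $s$ and exact request counts for $h$ optimally chosen future windows, the minimax hit rate gap is $\Theta(\log(1+\min\{h,s\})/h)$. With one window it is at least $1/20$ for every $s$. We then let popularity be any normalized weighted count of future requests. If one such score is supplied at request time with additive error $\Delta$, the best possible gap for fixed $s$ is $\Theta(1/\log(1/\Delta))$ as $\Delta\to0$. If the score must instead be learned under the Lipschitz assumption of Trend-Caching, the minimax regret over $K$ requests is $\Theta(K/\log K)$ for the best choice of score. This holds for every fixed capacity, context dimension $d\ge2$ and Lipschitz constant $\beta\ge\sqrt2$.**

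## I. Introduction

Trend-Caching, due to Li, Xu, van der Schaar and Li [1], forecasts the request rate of each requested content over a future window and keeps the contents with the highest forecasts. Its analysis has two steps. The first bounds the total forecast error by $\tilde O(K^{d/(d+1/2)})$ under a Lipschitz assumption. The second bounds the hit rate lost to forecast errors by a term linear in the error. The stated goal is sublinear regret against the optimal policy with hindsight.

The argument in [1] relies on an assumption, given in its footnote 5, that requests within a period are randomly distributed. The comparator is then taken to store the most popular contents of each period. The actual hindsight optimum is Belady's algorithm [2], which remains well ahead in the experiments of [1].

A designer who wants to close this gap can learn more accurately, forecast over more windows, or redefine popularity, for example by discounting distant requests. We bound what each option can achieve on arbitrary request orders. We make no claim about the narrower comparison under footnote 5. Our contributions are as follows.

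- **Number of windows.** With $h$ exact window counts, the minimax gap is $\Theta(\log(1+\min\{h,s\})/h)$, with absolute constants. A gap of $\varepsilon$ at every cache size therefore takes $\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ windows. With one window, even a perfect forecaster leaves a worst-case gap of five percentage points.
- **Accuracy.** For any normalized weighted count forecast at request time, a gap of $\varepsilon$ requires additive error $2^{-\Omega(1/\varepsilon)}$. For fixed $s$, error $2^{-O(1/\varepsilon)}$ suffices. No loss bound linear in the error can hold against Belady's algorithm.
- **Learning rate.** Suppose the Lipschitz assumption of [1] holds for $h<d$ such scores, with $\beta\ge\sqrt2$ and all parameters fixed. Suitable scores make the regret against hindsight sublinear, but its optimal order is $K/\log K$. No choice gives $O(K^\mu)$ with $\mu<1$.

Section II discusses earlier work and Section III defines the model. Section IV gives the algorithm behind all the upper bounds. Section V contains the results, and Section VI concludes. Supporting proofs are in the appendices.

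## II. Related Work

Replacement based on forecast popularity is studied in [1], [3]. Regret bounds against the best *fixed* cache appear in [4], [5]. That comparator cannot exploit the order of requests.

The closest work with Belady's algorithm as comparator predicts the next request time of each content. Competitive ratios in terms of the total absolute prediction error are given in [6]–[8], and the optimal dependence is obtained in [9]. Emek, Kutten and Shi [10] prove regret $O(W+s)$ when $W$ predictions are wrong. Window counts only place the next request in a range. The resulting predictions may be wrong at almost every request, by amounts proportional to $s$, so these bounds do not give a gap that vanishes uniformly in $s$. Our Proposition 1 does. Their lower bounds do not cover our setting either, since popularity also carries information about requests after the next one.

One predicted bit per request suffices if the bit describes the optimum's own decisions [11]. Such a bit depends on all competing contents, whereas a popularity score depends on one. The idea that coarse reuse times can approximate Belady's algorithm is used empirically in [12]. Table I summarizes the comparison.

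TABLE I. Guarantees against Belady's algorithm.

| | Information per request | Result |
|---|---|---|
| [10] | next request time, wrong $W$ times | regret $O(W+s)$ |
| Theorem 1 | $h$ exact window counts | gap $\Theta(\log(1+\min\{h,s\})/h)$ |
| Theorem 2 | best single score, error $\Delta\to0$ | gap $\Theta(1/\log(1/\Delta))$, fixed $s$ |
| Theorem 3 | Lipschitz context, $d>h$, $\beta\ge\sqrt2$ | regret $\Theta(K/\log K)$, fixed parameters |

Several of our tools are classical. Caching is commonly viewed as interval packing (see, e.g., [13]), and the greedy rule for that problem is known to be optimal [14], [15]. The pigeonhole argument for subset sums goes back at least to Erdős [16]. Our lower bounds average over random inputs, following Yao [17].

## III. System Model

Requests $c(1),\dots,c(K)$ for unit-size contents arrive at a cache of capacity $s\ge1$. Let $Y_k$ be the cached set just before request $k$. We require
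$$Y_1=\emptyset,\qquad Y_{k+1}\subseteq Y_k\cup\{c(k)\},\qquad |Y_{k+1}|\le s.$$
As in [1], a requested content need not be admitted. Request $k$ is a hit if $c(k)\in Y_k$. Let OPT be the largest number of hits achievable with hindsight. The *regret* of a policy is the expectation of OPT minus its number of hits.

Policies may be randomized, and the input does not depend on their random choices. The catalog is unbounded (but see Remark 1). Time is counted in requests, which corresponds to evenly spaced arrivals in [1].

A *kernel* is a function $g:\{1,2,\dots\}\to\mathbb R$ with $\sum_u|g(u)|\le1$. It gives request $k$ the *score*
$$M_k=\sum_{u=1}^{K-k}g(u)\,\mathbf 1[c(k+u)=c(k)].$$
The *window* with *horizon* $\theta$ is the kernel equal to $1/\theta$ on $\{1,\dots,\theta\}$ and to zero elsewhere. Its score is the request rate used in [1]. With $h$ kernels, $M_k=(M_k^1,\dots,M_k^h)$ is a vector.

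We study three settings. In each, the policy receives the following information at request $k$, before choosing $Y_{k+1}$.

1. **Exact windows.** The designer picks at most $h$ horizons, and the policy receives their exact scores.
2. **Approximate scores.** The designer picks $h$ kernels. The policy receives $\tilde M_k$ with $\|\tilde M_k-M_k\|_\infty\le\Delta$. The errors are part of the input.
3. **Learning.** The designer picks $h$ kernels, and the policy receives a context $x(k)\in[0,1]^d$. An input is a fixed context sequence together with a possibly random request sequence that satisfies the following assumption from [1].

**Assumption 1.** *For every kernel $i$ and all $k,k'$, we have $\mathbb E|M_k^i-M_{k'}^i|\le\beta\|x(k)-x(k')\|$, where the norm is Euclidean.*

The minimax regret is the infimum, over designs and policies, of the supremum of the regret over inputs. The design and policy may depend on all parameters, including $K$. In settings 1 and 2, we write $G_{\rm win}(s,h)$ and $G_{\rm app}(s,h,\Delta)$ for the limit superior of the minimax regret divided by $K$. In setting 3, we write $R_{\rm learn}(K)$ for the minimax regret.

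## IV. Deadline-Caching Algorithm

Let $L_k$ be the least $u\ge1$ with $c(k+u)=c(k)$, or $\infty$ if there is none. When $L_k$ is finite, the *reuse interval* of request $k$ is the set of integers $I_k=(k,k+L_k]$.

Fix a finite set of horizons with largest element $\theta_{\max}$. Write $\bar L$ for the least horizon that is at least $L$, with $\bar L=\infty$ if $L>\theta_{\max}$. Exact window counts reveal $\bar L_k$, since it is the least horizon with a positive count.

The algorithm takes an estimate $\hat L_k$ of $\bar L_k$. It maintains a queue $Q$ of *reservations*, each an interval assigned to a content. After serving request $k$, it does the following.

1. Remove from $Q$ the reservations that end at $k$.
2. If $\hat L_k<\infty$, insert the reservation $(k,k+\hat L_k]$ for $c(k)$.
3. If $Q$ holds $s+1$ reservations, *cancel* one with the latest end.
4. Let $Y_{k+1}$ be the set of contents that have a reservation in $Q$.

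A content may hold several reservations. Given $\hat L_k$, the amortized time per request is $O(\log s)$.

## V. Performance Analysis

### A. Upper Bound on the Cost of Rounding

The first result shows that a relative error $\delta$ in every reuse time costs at most $\delta$ in hit rate, whatever the capacity. It is proved in Appendix B.

**Proposition 1.** *Let $\delta,\eta\ge0$, and suppose $\bar L-L\le\delta L+\eta s$ for all $1\le L\le\theta_{\max}$. Let $W$ be the number of requests with $\hat L_k\ne\bar L_k$. On every request sequence, the regret of Deadline-Caching is at most*
$$\left(\delta+\eta+\frac{s}{\theta_{\max}}\right)K+W.$$

### B. The Number of Windows

Conversely, a range of reuse times that contains no horizon can be turned into a loss. The proof is in Appendix C.

**Proposition 2.** *Let $a,\theta$ be integers with $1\le a\le s$ and $\theta\ge s-a$. Suppose no horizon lies strictly between $\theta$ and $\theta+4a$. Then every policy with exact window counts has regret at least*
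$$\frac a2\left\lfloor\frac{K}{\theta+2s+4a}\right\rfloor$$
*on some input. This holds even if the policy receives, at every step, updated exact counts for every content requested so far.*

For the best horizons, the two bounds agree up to a constant factor.

**Theorem 1.** *Let $s,h\ge1$ and $m=\min\{h,s\}$. Then $G_{\rm win}(s,h)\ge1/(8h+12)$, and*
$$G_{\rm win}(s,h)=\Theta\!\left(\frac{\ln(1+m)}h\right)$$
*with absolute constants. As $m\to\infty$, uniformly in $h$ and $s$,*
$$\left(\frac18-o(1)\right)\frac{\ln m}h\le G_{\rm win}(s,h)\le(1+o(1))\frac{\ln m}h.\tag{1}$$

*Proof.* One of the $h+1$ open intervals $(4si,4s(i+1))$, $0\le i\le h$, contains no horizon. Proposition 2 with $a=s$ gives $G_{\rm win}\ge1/(8h+12)$. Proposition 1 with horizons $1,\dots,h$ gives $G_{\rm win}\le\min\{1,s/h\}=m/h$. This settles the order for bounded $m$. It remains to prove (1), and we may assume $\ln m\ge4$.

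For the lower bound, put $\lambda=\ln(m/\ln m)$ and $q=4h/\lambda$. Then $e^\lambda\le\min\{q,s\}/4$. Define
$$v_0=3s,\qquad a_i=\lceil v_i/q\rceil,\qquad v_{i+1}=v_i+4a_i.$$
Since $v_{i+1}+q\le(1+4/q)(v_i+q)$, every $i\le h$ satisfies
$$v_i\le e^{4h/q}(3s+q)\le\frac{\min\{q,s\}}4\cdot4\max\{q,s\}=qs.$$
Hence $a_i\le s$. One of the $h+1$ open intervals $(v_i-2s,v_{i+1}-2s)$ contains no horizon. Proposition 2 with $\theta=v_i-2s\ge s$ gives
$$G_{\rm win}\ge\frac{a_i}{2(v_i+4a_i)}\ge\frac1{2q+8}=\frac{\lambda}{8(h+\lambda)}.$$

For the upper bound, put $j_0=\lceil h/\ln m\rceil$ and define $\delta$ by $(1+\delta)^{h-j_0}=m\ln m$. Because $h\ge m$, we have $\delta=(1+o(1))(\ln m)/h$. Use the horizons $\theta_1,\dots,\theta_h$ given by
$$\theta_0=0,\qquad\theta_{j+1}=\theta_j+1+\lfloor\delta\theta_j+s/h\rfloor.$$
They satisfy $\bar L-L\le\delta L+s/h$. Each increment is at least $\max\{1,s/h\}=s/m$ and at least $\delta\theta_j$. Therefore
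$$\theta_h\ge j_0\,\frac sm\,(1+\delta)^{h-j_0}\ge sh.$$
Proposition 1 with $W=0$ gives $G_{\rm win}\le\delta+2/h$. □

### C. The Accuracy of General Scores

A single weighted score can encode many windows in its digits. However, different request patterns can have nearly the same weighted sum. The next result, proved in Appendix D, exploits this for every kernel.

**Proposition 3.** *Fix $h$ kernels and $0<\Delta<1$, and let $n=\lfloor h\log_2\lceil1/\Delta\rceil\rfloor+1$. There is a random request sequence, with forecasts $\tilde M_k$, that has the following properties.*

1. *For a fixed vector $\xi$ with $\|\xi\|_\infty\le\Delta$, we always have $M_k-\tilde M_k\in\{0,\xi\}$.*
2. *All forecasts lie in a fixed translate of $[0,1]^h$.*
3. *Every policy that sees the requests and these forecasts has regret at least $\frac s2\lfloor K/(4s(n+1))\rfloor$.*

**Theorem 2.** *For all $s,h\ge1$ and $0<\Delta<1$,*
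$$G_{\rm app}(s,h,\Delta)\ge\frac1{8h\log_2\lceil1/\Delta\rceil+16}.$$
*For fixed $s$ and $h$, as $\Delta\to0$,*
$$G_{\rm app}(s,h,\Delta)\le(2+o(1))\frac{\log_2^2(2s+1)}{h\log_2(1/\Delta)}.$$

*Proof.* The lower bound follows from Proposition 3 by fixing the worst outcome of the random input for the given policy.

For the upper bound, put $\Lambda=2s+1$. Use the horizons and kernels of Lemma 3 (Appendix A) with $J=\lfloor\log_\Lambda(1/(5\Delta))\rfloor$. Score vectors with different values of $\bar L_k$ differ in some coordinate by at least $\Lambda^{-J}/2>2\Delta$. Thus $\tilde M_k$ determines $\bar L_k$. Proposition 1 with $W=0$ bounds the gap by $2/\lfloor hJ/\log_2\Lambda\rfloor$. □

### D. The Minimax Learning Regret

**Theorem 3.** *Fix $s,h\ge1$, $d>h$ and $\beta\ge\sqrt2$. As $K\to\infty$,*
$$(1-o(1))\frac{d-h}{8h}\cdot\frac K{\log_2K}\le R_{\rm learn}(K)\le(2+o(1))\frac{d\log_2^2(2s+1)}h\cdot\frac K{\log_2K}.$$

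*Proof.* For the lower bound, fix any kernels and apply Proposition 3 with $\Delta=1/\lceil K^{1/(d-h)}\rceil$. Choose distinct points $z_1,\dots,z_K$ of the grid of spacing $\Delta$ in $[0,1]^{d-h}$. Let $x(k)=(\tilde M_k,z_k)$, with the first $h$ coordinates translated into $[0,1]^h$. By property 1, every outcome satisfies
$$|M_k^i-M_{k'}^i|\le|\tilde M_k^i-\tilde M_{k'}^i|+\Delta\le\sqrt2\,\|x(k)-x(k')\|\qquad(k\ne k').$$
So every outcome is an input that obeys Assumption 1. The context $x(k)$ is a fixed function of $k$ and $\tilde M_k$, so property 3 applies to any learner. Finally, $n=(1+o(1))h\log_2K/(d-h)$, which gives the bound.

For the upper bound, put
$$\Lambda=2s+1,\qquad N=\left\lfloor(K/\ln^3K)^{1/d}\right\rfloor,\qquad J=\left\lfloor\log_\Lambda(N/\ln^2K)\right\rfloor,$$
and use the design of Lemma 3. Then $\theta_{\max}=O(\ln K)$. Partition the context space into $N^d$ cubes of side $1/N$. Given $k$, let $k'$ be the first request whose context lies in the same cube as $x(k)$. If $k\ge k'+\theta_{\max}$, then $\bar L_{k'}$ has been observed, and we set $\hat L_k=\bar L_{k'}$. Otherwise we set $\hat L_k=\infty$.

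The second case occurs at most $N^d\theta_{\max}=O(K/\ln^2K)$ times. In the first case, Lemma 3, Markov's inequality and Assumption 1 give
$$\Pr[\hat L_k\ne\bar L_k]\le2\Lambda^J\sum_{i=1}^h\mathbb E|M_k^i-M_{k'}^i|\le\frac{2\Lambda^Jh\beta\sqrt d}N\le\frac{2h\beta\sqrt d}{\ln^2K}.$$
Hence $\mathbb EW=O(K/\ln^2K)$. By Proposition 1, the regret is at most $2K/\lfloor hJ/\log_2\Lambda\rfloor+\mathbb EW$. Substituting $J=(1+o(1))\log_2K/(d\log_2\Lambda)$ completes the proof. □

The case $h=1$, $d=4$ has the dimensions used in [1]. There the total forecast error can be polynomially sublinear, yet for $\beta\ge\sqrt2$ no kernel and no policy achieves regret $o(K/\log K)$ against hindsight.

## VI. Conclusion

On worst-case request orders, accurate popularity forecasts and near-optimal caching are different goals. Any fixed number of exact windows leaves a constant gap, whose order we determined for every capacity. Other definitions of popularity allow the gap to vanish, but only logarithmically in the forecast accuracy.

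Two quantitative questions remain open. The leading constant in (1) lies between $1/8$ and $1$. The upper and lower bounds in Theorems 2 and 3 differ in their dependence on capacity by a factor of order $\log^2(2s+1)$.

## Appendix A: Some Lemmas

A family of integer intervals is *feasible* if every integer lies in at most $s$ of its members. Let $\nu(\mathcal I)$ be the largest size of a feasible subfamily of $\mathcal I$.

A hit at $k+L_k$ requires $c(k)\in Y_t$ for all $t\in I_k$, and reuse intervals that share a point belong to different contents. Conversely, every feasible family of reuse intervals defines a valid schedule. Hence OPT equals $\nu$ of the family of all reuse intervals.

For a finite set $P$ of positive integers, define
$$D(\mathcal I,P)=s|P|+\#\{I\in\mathcal I:I\cap P=\emptyset\}.$$
Clearly $\nu(\mathcal I)\le D(\mathcal I,P)$. The next lemma is classical [14], [15], and we include a proof for completeness.

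**Lemma 1.** *Let $\mathcal I$ be the family of reservations inserted during a run of Deadline-Caching. Exactly $\nu(\mathcal I)$ of them are never cancelled, and $\nu(\mathcal I)=D(\mathcal I,P)$ for some $P$.*

*Proof.* If nothing is cancelled, take $P=\emptyset$. Otherwise let $t_1$ be the last step with a cancellation, and put $p_1=t_1+1$. Given $p_i$, let $t_{i+1}$ be the last step that cancels a reservation ending before $p_i$, and put $p_{i+1}=t_{i+1}+1$. Stop when there is no such step, and let $P$ be the set of the $p_i$. A reservation cancelled at step $t$ contains $t+1$, so the $p_i$ decrease strictly.

Consider a reservation cancelled at step $t$, and take the largest $i$ with $t\le t_i$. If it ended before $p_i$, we would have $t\le t_{i+1}$. So it contains $p_i$. Thus no reservation that avoids $P$ is cancelled.

The $s$ reservations left in $Q$ after step $t_i$ all contain $p_i$. For $i>1$, they end no later than the one cancelled at $t_i$, and hence before $p_{i-1}$. By the choice of $t_i$, none of them is cancelled later. These groups of $s$ are disjoint, because their ends lie in disjoint ranges.

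At least $D(\mathcal I,P)$ reservations therefore survive. The survivors form a feasible family, which proves both claims. □

A *round* is a block of consecutive requests whose contents are requested nowhere else. OPT is additive over rounds.

**Lemma 2.** *Let a random round include $s-a$ fixed contents, called fillers, and $a$ fixed disjoint pairs of other contents. In each pair, an independent fair coin declares one member early and the other late. Suppose there are fixed positions $p_0<\dots<p_r$ such that:*

*(i) everything the policy observes up to step $p_0-1$ is independent of the coins;*

*(ii) the first reuse interval of each filler and each early content contains $p_0$, and every other reuse interval of the round contains one of $p_1,\dots,p_r$;*

*(iii) for every outcome, some schedule has $s(r+1)$ hits in the round.*

*Then the round contributes at least $a/2$ to the regret.*

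*Proof.* Let $Y_{p_0}$ contain $f$ fillers and $f'$ early contents. By (ii), the policy has at most $f+f'+sr$ hits in the round. By (i), $Y_{p_0}$ is independent of the coins. Since $f\le s-a$,
$$\mathbb E[f+f'\mid Y_{p_0}]\le f+\frac{s-f}2\le s-\frac a2.$$
Comparing with (iii) proves the claim. □

**Lemma 3.** *Let $\Lambda=2s+1$, and let $J$ be an integer with $b:=\lfloor hJ/\log_2\Lambda\rfloor\ge1$. There are a horizon set and $h$ kernels such that:*

*(i) $bs\le\theta_{\max}\le2bs$, and $\bar L-L\le L/b$ for all $L\le\theta_{\max}$;*

*(ii) any two requests with different values of $\bar L$, in the same or different sequences, differ in some score by at least $\Lambda^{-J}/2$.*

*Proof.* Let $\rho=\lfloor\log_2s\rfloor$. Starting at 1, lay out $b$ consecutive bins of width 1, then $b$ of width 2, then $b$ of width 4, and so on up to width $2^\rho$. The horizons are the right ends of the bins, so $\theta_{\max}=b(2^{\rho+1}-1)$. If $L$ lies in a bin of width $2^i$, then $\bar L-L\le2^i-1<L/b$. This proves (i).

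There are $b(\rho+1)\le hJ$ bins, each of width at most $s$. Split them into $h$ consecutive groups of at most $J$ bins. The kernel of a group equals $\Lambda^{-j}$ on its $j$-th bin and zero outside the group. Its total mass is at most $s/(\Lambda-1)=1/2$.

Suppose $\bar L_k<\bar L_{k'}$, and let $L_k$ lie in the $j$-th bin of group $i$. Then
$$M_k^i\ge\Lambda^{-j},\qquad M_{k'}^i\le s\sum_{j'>j}\Lambda^{-j'}\le\frac{\Lambda^{-j}}2.$$
This proves (ii). □

## Appendix B: Proof of Proposition 1

Let $\mathcal I$ consist of the reuse intervals with $L_k\le\theta_{\max}$. Let $\bar{\mathcal I}$ consist of their rounded versions $\bar I_k=(k,k+\bar L_k]$. A feasible family of reuse intervals has total length at most $sK$, so
$$\mathrm{OPT}\le\nu(\mathcal I)+sK/\theta_{\max}.\tag{2}$$

Apply Lemma 1 to the run with $\hat L_k=\bar L_k$. It gives a set $P$ with $D(\bar{\mathcal I},P)=\nu(\bar{\mathcal I})\le K$. In particular, $s|P|\le K$.

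Call $k$ *lost* if $I_k\in\mathcal I$ avoids $P$ but $\bar I_k$ meets $P$. Charge a lost $k$ to the first point $p\in P$ after $k$. Let $p^-$ be the preceding point of $P$, or 0 if there is none. Then
$$p^-\le k<k+L_k<p\le k+\bar L_k.$$
Put $\gamma_p=\min\{p,K\}-\min\{p^-,K\}$. Since $k+L_k\le K$, we have $L_k\le\gamma_p$. Consequently
$$1\le p-(k+L_k)\le\bar L_k-L_k\le\delta\gamma_p+\eta s.$$
Distinct reuse intervals have distinct right ends, so at most $\delta\gamma_p+\eta s$ requests are charged to $p$. Since $\sum_p\gamma_p\le K$, at most $(\delta+\eta)K$ requests are lost. Therefore
$$\nu(\mathcal I)\le D(\mathcal I,P)\le\nu(\bar{\mathcal I})+(\delta+\eta)K.\tag{3}$$

Now let $\hat{\mathcal I}$ be the family of reservations in the actual run. Let $W^+$ and $W^-$ count the requests with $\hat L_k>\bar L_k$ and $\hat L_k<\bar L_k$, respectively. Take a largest feasible subfamily of $\bar{\mathcal I}$, delete its overestimated members and shorten its underestimated ones. This shows that $\nu(\hat{\mathcal I})\ge\nu(\bar{\mathcal I})-W^+$.

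By Lemma 1, $\nu(\hat{\mathcal I})$ reservations survive. Each survivor with $\hat L_k\ge\bar L_k$ yields a distinct hit, at position $k+L_k$. So the algorithm has at least $\nu(\bar{\mathcal I})-W^+-W^-$ hits. Combining this with (2) and (3) proves the proposition. □

## Appendix C: Proof of Proposition 2

A *padding* request is for a content that is requested only once. Build a round from the following seven segments, in order.

1. The $s-a$ fillers.
2. The $2a$ pair members, in a fixed order.
3. The fillers, followed by padding, for a total of $\theta$ requests.
4. The $a$ early contents.
5. $a$ new contents.
6. The $a$ late contents.
7. The contents of segment 5, and the fillers.

The round has length $\theta+2s+4a$. Number the positions so that segment 2 occupies $1,\dots,2a$. We apply Lemma 2 with $r=1$, $p_0=2a+1$ and $p_1=\theta+4a+1$.

Each pair member returns exactly once, at a position in $[\theta+2a+1,\theta+5a]$. List segments 4 and 6 in pair order, and place pair $i$ at positions $2i-1$ and $2i$. Its members then return at $\theta+2a+i$ and $\theta+4a+i$. Seen from any step $t$ with $2i-1\le t\le2a$, both returns are between $\theta+1$ and $\theta+4a$ steps away.

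Thus every pair member requested so far has count 0 for horizons at most $\theta$, and count 1 for horizons at least $\theta+4a$. There are no other horizons. All other requests and counts seen up to step $2a$ are also independent of the coins, so (i) holds.

The first intervals of the fillers and early contents contain $p_0$. The second intervals of the fillers contain $p_1$, as do the intervals of the late and new contents. This is (ii).

For (iii), keep the fillers throughout. Use the other $a$ slots first for the early contents and then for the new ones. This gives $2(s-a)+2a=2s$ hits.

Concatenate as many independent rounds as fit, on disjoint contents, and pad to length $K$. Each round contributes at least $a/2$ to the expected regret. Some outcome of the coins is at least as bad for the policy as the average. □

**Remark 1.** Fix the horizons, and suppose counts are supplied only for requested and cached contents, as in [1]. Then a catalog independent of $K$ gives a loss rate arbitrarily close to that of Proposition 2. To see this, repeat a block of $\theta_{\max}$ padding requests followed by $T$ rounds, with the same contents and fresh coins in each block. Forecasts made before a block do not reach its rounds. The contents cached at its start add at most $s$ hits on first requests and affect at most $s$ rounds. The argument above applies to the other rounds, so the regret per block is at least $(T-s)a/2-s$. Now take $T$ large.

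## Appendix D: Proof of Proposition 3

Let $\mathbf g(u)\in\mathbb R^h$ be the vector of kernel values at $u$. Each kernel has absolute mass at most 1. Hence all sums of $\mathbf g$ over sets of positive integers lie in one translate of $[0,1]^h$. Partition this cube into $\lceil1/\Delta\rceil^h<2^n$ cubes of side at most $\Delta$.

Put $\ell_j=4sj-2s$ for $1\le j\le n$. Two distinct sets $A,B\subseteq\{1,\dots,n\}$ have their sums of $\mathbf g(\ell_j)$ in the same small cube. After removing their common elements, $A$ and $B$ are disjoint and not both empty. Name them so that $j_0=\min(A\cup B)$ lies in $A$. Then
$$\xi:=\sum_{j\in B}\mathbf g(\ell_j)-\sum_{j\in A}\mathbf g(\ell_j)\quad\text{satisfies}\quad\|\xi\|_\infty\le\Delta.$$

A round has $a=s$ pairs and no fillers. Positions $1,\dots,2s$ request the pair members in a fixed order. For $1\le j\le n$, stage $j$ occupies positions $\ell_j+1,\dots,\ell_j+4s$ and is filled as follows.

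- For $1\le k\le2s$, position $\ell_j+k$ requests $c(k)$ if $c(k)$ is early and $j\in A$, or if $c(k)$ is late and $j\in B$. Otherwise it is padding.
- If $j\ge j_0$, the last $2s$ positions request $s$ new contents and then the same $s$ contents again. If $j<j_0$, they are padding.

At each of the first $2s$ positions, issue the forecast $\sum_{j\in A}\mathbf g(\ell_j)$. It is exact for an early content, and the score of a late content exceeds it by $\xi$. At all other positions, issue the exact score. Properties 1 and 2 follow.

We apply Lemma 2 with $p_0=2s+1$ and the $r=n-j_0+1$ further positions $\ell_j+3s+1$, $j_0\le j\le n$. The first $2s$ requests and forecasts are fixed, so (i) holds.

The first interval of an early content contains $p_0$ and ends in stage $j_0$. Every other interval of a pair member ends in some stage $j>j_0$ and starts no later than the first half of stage $j-1$. It therefore contains $\ell_{j-1}+3s+1$. The interval of a new content in stage $j$ contains $\ell_j+3s+1$. This proves (ii).

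For (iii), keep the early contents until their first return, and then keep the new contents of each stage $j\ge j_0$. This gives $s(r+1)$ hits.

A round has length $4sn+2s\le4s(n+1)$ and contributes at least $s/2$ to the regret. Concatenating independent rounds on disjoint contents, and padding to length $K$, proves property 3. □

**Remark 2.** Trend-Caching also re-estimates its cached contents every $\phi\gg s$ requests. The lower bounds in Proposition 3 and Theorem 2 remain valid when exact re-estimates are supplied at multiples of any $\phi>2s$. Insert at most $2s$ padding requests before each round, so that none of its first $2s$ positions is a multiple of $\phi$. Condition (i) still holds, and the length is still at most $4s(n+1)$.
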